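# Hardness of the Planar K-Median Problem on Random Points from a Bounded Density

Claude

*Autonomous unpublished manuscript*

KEY WORDS: Location problems, K-median problem, probabilistic analysis of algorithms, NP-hardness, fault tolerance.

## Abstract

We study the choice of $K=\lfloor\alpha n\rfloor$ medians among $n$ independent random points in the unit square, for fixed $0<\alpha<1$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we show that there is a single density on which no randomized polynomial algorithm achieves relative error $n^{-\delta}$, for any $\delta>0$, with probability bounded away from zero. The density is bounded above and below by positive constants, and equals 1 outside an arbitrarily small square. Under the randomized Exponential Time Hypothesis the same holds for relative error $(\log n)^{-C_0}$, with $C_0$ an absolute constant. This matches the known algorithms up to the power of the logarithm. The density is not claimed to be continuous or computable, and the exactly uniform case remains open.

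## 1. Introduction

The $K$-median problem asks for $K$ out of $n$ given points in the plane that minimize the total distance from the points to their nearest chosen point. Papadimitriou [Pa] proved it NP-complete. Following Karp [Ka] and Fisher and Hochbaum [FH], he also showed that uniformly random instances can be solved almost optimally. For $K=\lfloor\alpha n\rfloor$ he cuts the square into cells of about $\log n$ points, and his analysis gives relative error $O((\log n)^{-1/2})$.

Worst-case approximation schemes, beginning with [ARR], have since overtaken this guarantee. The one in [CKSS] takes time $2^{\tilde O(1/\epsilon)}n\,\mathrm{polylog}\,n$, and so reaches error $(\log n)^{-1+o(1)}$ in polynomial time on every input. The question behind the probabilistic approach therefore remains. Does randomness in the input permit something substantially better, such as an exact solution or a polynomially small error? We show that, under standard assumptions, no such algorithm can work for all bounded densities.

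The earlier lower bounds that we know are of other kinds. In smoothed analysis, hardness is obtained by letting the density bound grow with $n$, so that the noise is too small to disturb a reduction [BV]. Frieze and Pegden [FP] treat the uniform traveling salesman problem, but for a restricted class of heuristics. Reichman and Shinkar [RS] make reductions survive random deletions, and Young, Blume-Kohout and Lidar [YBL] protect optimization problems against random coefficients. Both use redundancy that is not confined to the plane.

In our setting a typical median serves a bounded number of points. A constant fraction of the gadgets in a reduction will be destroyed, and the costs of the others perturbed. Moreover, repetition is of no help in the plane. A bit spread over a $Q\times Q$ square costs about $Q$ to cut, but it also collects noise of order $\sqrt{Q^2}=Q$. This is the balance observed by Imry and Ma [IM], which destroys order in the planar random-field Ising model [AW].

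Our remedy is to give each logical value exponentially many representations, and to let the optimizer pick the cheapest. The minimum over $2^r$ representations turns out to fluctuate less than a single one, by a power of $r$.

Section 2 states the main result and derives it from a theorem about facility location. Section 3 describes a hierarchical encoding of linear equations in a noisy planar array, and Section 4 analyzes it. Section 5 realizes the array with random points. The hierarchy is in the spirit of Gács [Ga] and of Bricmont and Kupiainen [BK]. Representing a value by a coset of codewords comes from wire-tap coding [Wy], and our bound on fluctuations adapts an argument of Dekking and Host [DH].

## 2. Hardness on Random Points

Fix $0<\alpha<1$ and let $K=\lfloor\alpha n\rfloor$. The input is a set $P$ of $n$ independent points with density $f$ on the unit square. Coordinates are given to $\lceil10\log_2n\rceil$ bits, a rounding which is negligible in all our estimates. The cost of $M\subseteq P$ is $\sum_{p\in P}\operatorname{dist}(p,M)$. The *randomized ETH* says that no randomized algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

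**Theorem 1** For each $\alpha\in(0,1)$ there is a $\phi$ such that the following holds for every square $Z$ inside the unit square.

(a) If $\mathrm{NP}\neq\mathrm{RP}$, there is a density $f$, with $1/\phi\le f\le\phi$ and $f=1$ outside $Z$, such that for every randomized polynomial algorithm and every $\delta>0$,
$$\liminf_{n\to\infty}\ \operatorname{prob}\big(\text{the output is a set of $K$ medians with relative error}\le n^{-\delta}\big)=0.$$

(b) Under the randomized ETH the same is true with $(\log n)^{-C_0}$ in place of $n^{-\delta}$, where $C_0$ is an absolute constant.

We reduce from the nearest codeword problem. Let $\Sigma$ be a system of linear equations over $\mathbb F_2$. Let $N$ be its number of equations plus unknowns, and OPT the least number of equations violated by an assignment. By the finite-field form of the theorem of [DKRS], there is a $c>0$ for which it is NP-hard, given $\Sigma$ and $t\ge1$, to distinguish $\mathrm{OPT}\le t$ from $\mathrm{OPT}>N^{c/\log\log N}t$.

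Call an assignment *acceptable* if it violates at most $\exp(O((\log\log N)^2))(\mathrm{OPT}+1)$ equations. Finding one in polynomial time with constant probability would give $\mathrm{NP}=\mathrm{RP}$.

It is convenient to replace the constraint $|M|=K$ by a price $\lambda$ for each *open* point:
$$F_\lambda(M)=\lambda|M|+\sum_{p\in P}\operatorname{dist}(p,M).$$
A *step function* takes rational values on finitely many rational rectangles. Sections 3 to 5 prove the following.

**Theorem 2** There are positive constants $\mu,\gamma,\nu,c,C$ with this property. Given $\Sigma$, with $N$ large, one can compute an $L$ with $N\le L\le N^C$. For any integer $s\ge 1$ one can then sample, in time polynomial in $N$ and $s$, a step function $w$ on the square of side $sL$, with $\nu\le w\le1/\nu$, and a polynomial-time decoder, such that:

(a) The restrictions of $w$ to two sets at distance at least $L$ are independent.

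(b) Fix $\lambda$ with $|\lambda-\mu|\le\gamma\mu$, and let $P$ be a Poisson process of intensity $w$. With probability $1-o(1)$, the decoder maps every $M\subseteq P$ with $F_\lambda(M)\le\min F_\lambda+cs^2$ to an acceptable assignment. Here $o(1)\to0$ as $N\to\infty$, uniformly in $s$ and $\lambda$.

To deduce Theorem 1 we need three ways of modifying a solution.

**Lemma 1** (i) If the plane is cut into pieces, a solution $M$ yields separate solutions for the pieces whose total cost is at most $F_\lambda(M)$ plus $\lambda$ times the number of points within $\lambda$ of the cuts.

(ii) A solution for $P$ yields one for $P'$ with $F_\lambda$ larger by at most $6\lambda|P\triangle P'|$, and with size changed by $O(|P\triangle P'|)$.

(iii) If $n$ points lie in a square of area $n$ and $|M|>K$, some median can be closed at cost $O(1)$.

**Proof** For (i), open every point farther than $\lambda$ from $M$, and then every point within $\lambda$ of a cut. For (ii), open the new points, and replace each lost median by the nearest point of $P'$ in each of six $60^\circ$ cones around it. Part (iii) is the argument of [Pa, Lemma 1]. At least $K/2$ medians serve at most $2n/K$ points each, and two of these lie within distance $O(1)$. □

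We may assume that $Z$ is rational and has area at most $\min(\alpha,1-\alpha)/2$. Call a step density *admissible* if it lies between $1/\phi$ and $\phi$ and equals 1 outside $Z$.

**Lemma 2** For a suitable $\phi=\phi(\alpha)$, let $g$ be admissible and equal to 1 on a rational square $\sigma\subseteq Z$. Suppose that a randomized polynomial algorithm has relative error at most $e(n)$ with probability at least $p>0$, for all large $n$ and all admissible $f$ that agree with $g$ outside $\sigma$. If $e(n)=n^{-\delta}$, then $\mathrm{NP}=\mathrm{RP}$. If $e(n)=(\log n)^{-C_0}$, the randomized ETH fails.

**Proof** Given $\Sigma$, take a perfect square $n\ge L^{50}$ with $e(n)\le L^{-3}$, and rescale the unit square to area $n$. Constants $\lambda_-<\lambda_+$, depending only on $\alpha$, are chosen below. Fix finitely many rationals $h$ such that the intervals $h\mu(1\pm\gamma)$ cover a neighborhood of $[\lambda_-,\lambda_+]$.

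For each $h$, sample $w$ from Theorem 2 with $s=\Theta(\sqrt n/L)$, and place a translate of the intensity $h^{-2}w(\cdot/h)$ in $\sigma$. These *patches* are to be disjoint and to fill a small constant fraction of $\sigma$. On the rest of $\sigma$ use the constant in $[1/2,2]$ that makes the average 1, and outside $\sigma$ use $g$. This defines $f$, and determines $\phi$.

Sample $P$ together with a Poisson process $P'$ of intensity $f$, so that $|P\triangle P'|\le n^{0.6}$ with probability $1-o(1)$.

We next find the right price. Divide the square into cells of side about $n^{0.1}$, and minimize $F_\lambda$ for $P'$ separately in each cell. A point with no other point within $\lambda$ must be open. So for a small enough $\lambda_-$ the expected number of open points exceeds $\alpha n$.

In a cell where $f=1$, opening one point in each nonempty subsquare of side about $\lambda^{1/3}$ costs $O(\lambda^{1/3})$ per unit area on average. The optimum there thus opens $O(\lambda^{-2/3})$ points per unit area. The remaining cells have mass at most $(\alpha/2+o(1))n$. So for a large enough $\lambda_+$ the expected number is below $\alpha n$.

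The number of open points is monotone in the price. Hence at some $\lambda\in[\lambda_-,\lambda_+]$ the value $\alpha n$ lies between the expected total sizes of the smallest and the largest optimal solutions. Switching cells from one choice to the other, one at a time, we make the expectation $\alpha n+O(n^{0.2})$. These expectations include the randomness of the patches, so $\lambda$ is not random. Non-adjacent cells are independent, so the variance is $O(n^{1.2})$.

By Lemma 1(i), with probability $1-o(1)$ the union of the cell solutions is within $n^{0.95}$ of optimal for $P'$. By (ii) and (iii), or by opening more points, we turn it into a set of exactly $K$ medians for $P$ at a further cost $O(n^{0.95})$.

Now run the algorithm on $P$, and suppose that it succeeds. The optimal $K$-median cost is $O(n)$. Therefore its output, transferred to $P'$, exceeds $\min F_\lambda$ by
$$O(n^{0.95}+n\,e(n))=o(s^2).$$
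This stays true if $\lambda$ is rounded to a multiple of $1/n$. Cutting along the boundary of a patch whose scale fits $\lambda$ gives a solution for that patch within $o(s^2)$ of optimal, and this decodes to an acceptable assignment. We do not know $\lambda$, but we can try all multiples of $1/n$ in the range and all patches, and keep the best assignment. The probability of success is at least $p-o(1)$.

If $e(n)=n^{-\delta}$, we can take $n$ polynomial in $N$. If $e(n)=(\log n)^{-C_0}$, we can take $n=\exp(O(L^{3/C_0}))$. When $\Sigma$ comes from a 3-SAT formula on $v$ variables, $L$ is bounded by a fixed power of $v$. For large $C_0$ the running time is then $2^{O(\sqrt v)}$. □

**Proof of Theorem 1** List the algorithms, paired in case (a) with rational $\delta>0$, so that each entry occurs infinitely often. Start with $f_0=1$ and $n_0=1$. At stage $i$ choose a small square $\sigma_i\subset Z$, disjoint from the earlier ones and leaving room for later ones, with area at most $2^{-i}/n_{i-1}$.

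By Lemma 2 there are an $n_i>n_{i-1}$ and an admissible $f_i$, equal to $f_{i-1}$ outside $\sigma_i$, for which entry $i$ succeeds with probability below $1/i$. Let $f=\lim f_i$. Its total variation distance from $f_i$ is at most $2^{-i}/n_i$. So entry $i$ succeeds on $n_i$ points from $f$ with probability at most $1/i+2^{-i}$. □

## 3. Noisy Constraints

An *array* is a square grid of *sites*. Each site has four *edges*, shared with the adjacent sites where these exist. Each site also has a *label*, which is a nonempty affine subspace of $\mathbb F_2^4$. An assignment of bits to edges *violates* a site if its four bits are not in its label. It is *valid* on a set of sites if it violates none of them.

We use the $\ell_\infty$ distance, so a site has up to eight *neighbors*. The box $B(v)$ consists of the sites within distance $R$ of $v$. We consider only labelings for which every $B(v)$ has a valid assignment.

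A *medium* gives each edge $e$ a finite ordered set $Y_e$ of *states*, and a map from $Y_e$ onto $\mathbb F_2$, the *bit* of the state. A *configuration* $y$ gives a state to every edge. Each site has an independent random seed. The cost $E_v(y)$ is a function of the four states at $v$, and this function is determined by the label of $v$ and the seeds in $B(v)$. We write $H_\Lambda=\sum_{v\in\Lambda}E_v$, $H$ for the total cost, and $\operatorname{osc}$ for maximum minus minimum.

Call $y$ a *ground state* in a box $B$ if it minimizes $H_B$ among the configurations on $B$ that have the same bits, and the same states on the edges joining $B$ to other sites. We also require $y$ to be the lexicographically first such minimizer. A ground state in $B$ is then a ground state in every smaller box.

Let $c_v$ be the maximum of $E_v$ over the valid ground states in $B(v)$. The *defect* $D_v\ge0$ is the least number such that every ground state in $B(v)$ satisfies
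$$E_v(y)\ge c_v+\mathbf 1[v\text{ is violated}]-D_v .$$
The site $v$ is *rigid* if any two valid ground states in $B(v)$ with the same bits agree on all edges of $v$ and of its neighbors.

The medium is $(\kappa,R,\rho)$*-reliable* if, for every labeling and every $v$,

- $\operatorname{prob}(\operatorname{osc}E_v>\kappa t)\le e^{-t}$ for all $t\ge1$;
- with probability at least $1-\rho$, the site $v$ is rigid and $D_v\le\rho$.

**Theorem 3** For all $\kappa,R\ge1$ there is a $\rho>0$ with this property. Given $\Sigma$, with $N$ large, one can compute an $L$ with $N\le L\le N^{O(1)}$. For any $s\ge1$ one can sample, in time polynomial in $N$ and $s$, a labeling of the array of side $sL$ and a polynomial-time decoder. The labels in two sets at distance at least $L/2$ are independent. In every $(\kappa,R,\rho)$-reliable medium, with probability $1-O(1/\log N)$, the decoder maps the bits of every $y$ with $H(y)\le\min H+s^2$ to an acceptable assignment.

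The construction repeatedly replaces a site by a $Q\times Q$ *block* of sites. A *line* or *wire* in a block is a chain of sites that copy a bit along it. Edges for which we specify no use are required to be 0.

Let $J=\lceil Q^{1/10}\rceil$ and $r=4J$. Take a linear encoding $\mathbb F_2^r\to\mathbb F_2^\ell$ with minimum distance at least $r$, where $\ell=O(r)$ is odd. A Justesen code [Ju], repeated a constant number of times, will do.

Suppose the site to be replaced has label $b_0+A$, with $A$ linear. A *message* is a vector $a=(a_1,\dots,a_J)\in A^J\subseteq\mathbb F_2^r$. The block has an *index* $j$, chosen uniformly from $\{1,\dots,J\}$. A message is *allowed* if $a_1=\dots=a_{j-1}=0$, and its *value* is $b_0+a_j$. The block has three parts.

*The hub* is a central square of side $2\ell m$, with $m$ odd. Its rows form $m$ groups of $2\ell$. The first $\ell$ rows of each group carry horizontal lines numbered $1,\dots,\ell$, and the columns carry vertical lines in the same way. Lines with the same number are required to be equal where they meet, and form a *layer*. Other lines simply cross. Thus the hub stores one word of $\mathbb F_2^\ell$, and it does not depend on $j$.

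*The readers* are rectangles of width $2\ell$ and length $O(\ell^2)$, one at each end of each group. The $\ell$ lines of the group continue through the reader and end there. They pass through $\ell$ *stages*. Each stage checks that they carry the encoding of an allowed message, and computes the coordinate of its value that belongs to this side of the block. This takes at most $\ell+1$ affine functions, each accumulated along one row transversal to the lines. Each stage sends its result outward on its own wire, in one of the $\ell$ spare tracks.

*The frame* is the outer strip of width $R+1$. It contains only the output wires, which run straight to the boundary, $m\ell$ of them on each side. Its corners are empty.

We shall have $R=Q^{o(1)}$, and we take $m$ as large as possible, so that $2\ell m=Q-O(r^2)$. All blocks use the same wire positions, and the wires of adjacent blocks meet. The valid assignments of a block correspond exactly to its allowed messages. For any assignment, the *bit of a side* is the majority of its wires at the boundary.

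**Lemma 3** There are absolute constants $C,c_1>0$ such that, if an assignment violates $W$ sites of a block, then on each side at most $CW$ wires disagree with the majority. If the four majorities are not in $b_0+A$, then $W\ge2c_1Q$.

**Proof** Call a hub line, including its continuation through two readers, *broken* if it contains a violated site. At most $2W$ lines are broken. A layer with fewer than $m$ broken lines has an unbroken line in each direction, so all its unbroken lines carry the same bit. Let $u\in\mathbb F_2^\ell$ collect these bits, with arbitrary entries for the other layers.

Call a line *faulty* if it is broken or its layer has at least $m$ broken lines. At most $4W$ lines are faulty. Hence at most $16W/r$ readers receive $r/2$ or more faulty lines, and these readers have $O(W)$ outputs. Discard those outputs, and also the at most $2W$ outputs whose stage or wire contains a violated site.

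Every remaining stage sees the encoding of an allowed message at distance less than $r/2$ from $u$. This must be the same message for all of them. So all but $O(W)$ wires agree with a single value in $b_0+A$. Both claims follow, since $m\ell\ge Q/3$. □

**The levels.** Let $Q_0$ be a large constant and $\rho=Q_0^{-30}$. Put $R_0=R$ and $L_0=\Delta_0=1$, and define
$$Q_{k+1}=\lceil Q_k^{1+1/300}\rceil,\qquad L_{k+1}=Q_kL_k,\qquad \Delta_{k+1}=c_1Q_k\Delta_k,$$
$$\Omega_k=4^kL_k\,\kappa\log^2Q_k,\qquad \kappa_k=\Omega_k/\Delta_k,\qquad R_{k+1}=10\lceil C_2\kappa_kR_k\log Q_k\rceil .$$
Here $c_1\le1$, and $C_2$ is a large absolute constant. Then $L_k\le Q_k^{300}$, and both $\log\kappa_k$ and $\log R_k$ are $O((k+1)^2+(k+1)\log\log Q_0)$. In particular
$$\kappa_k,\ R_k=Q_k^{o(1)},\tag{1}$$
where $o(1)\to0$ as $Q_0\to\infty$, uniformly in $k$.

A site of level $k+1$ is replaced by a block of level-$k$ sites, with parameters $Q_k,R_k$ and an independent index. At level $k$ the boxes $B(v)$ have radius $R_k$. The existence of valid assignments on these boxes passes down from one level to the next.

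Finally, we give every edge of level 0 an independent uniform *mask* bit. The label handed to the medium is the level-0 label translated by its four masks. The level-0 bits of a configuration are its bits plus the masks. Its bits at higher levels are obtained by successive majorities.

**The top level.** Take the least $k$ with $Q_k\ge N^3$, so that $k=O(\log\log N)$. We may discard equations $0=1$ from $\Sigma$. Build a hub of level-$k$ sites with one layer per unknown and one group per equation, the groups being more than $2R_k+1$ apart. In one further row, check the $i$-th equation across the vertical lines of the $i$-th group.

This layout fits inside a square of side $Q_k$. We use $s^2$ copies of it, and put $L=L_{k+1}$. Each $B(v)$ meets at most one check in each copy, and so has a valid assignment. The labels handed to the medium are independent at distances greater than $L_k+1$.

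A copy has an assignment with OPT violations. Conversely, an assignment with $W$ violations in a copy yields values of the unknowns that violate at most $2W$ equations. This is trivial if there are at most $2W$ equations. Otherwise take the word $u$ in the proof of Lemma 3. It satisfies every equation whose vertical lines are unbroken. The decoder does this in every copy and returns the best result.

## 4. The Error Analysis

We first distribute the cost among the sites of each level. At level 0 let $\Phi_v=E_v$. For a site $U$ of level $k+1$, let $\iota_U$ be 1 if its block contains a violated level-$k$ site, and 0 otherwise. Define
$$\Phi_V=\sum_{v\in V}\Phi_v+\frac{\Delta_k}{20}\sum_{U\text{ neighbor of }V}(\iota_U-\iota_V).$$
By induction, at level $k$ we have $\Phi_v=H_v+\sum_uT_{uv}$, summed over the neighbors $u$ of $v$. Here $H_v$ is the cost of the level-0 sites inside $v$. The *transfer* $T_{uv}=-T_{vu}$ depends on the configuration only in $u$ and $v$, and $|T_{uv}|\le4^kL_k$. In particular $\sum_v\Phi_v=H$.

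Ground states at level $k$ are defined as before, except that only the level-$k$ bits are held fixed. A ground state at level $k+1$ is therefore also one at level $k$. Rigidity and $c_v$ are defined as before, with $\Phi_v$ in place of $E_v$. The defect $D_v$ is the least number such that
$$\Phi_v(y)\ge c_v+\Delta_k\big(\mathbf 1[v\text{ is violated}]-D_v\big)\tag{2}$$
for all ground states in $B(v)$.

Call $v$ *good* if it is rigid and $D_v\le Q_k^{-1/2}$, and *bad* otherwise. Let $\bar D_v=D_v\mathbf 1[v\text{ good}]$. For good $v$ and valid bits $x$ on $B(v)$, rigidity lets us define
$$g_v(x)=(\Phi_v(y)-c_v)/\Delta_k\in[-\bar D_v,0],$$
where $y$ is any ground state with bits $x$. For bad $v$ put $g_v=0$.

The *packet* of a level-$k$ site consists of the seeds, masks and indices inside it, its own index included. A shared edge is assigned to one of its two sites. Given the level-$k$ labels, the packets are independent. The quantities just defined at $v$ depend only on the labels in $B(v)$ and the packets within distance $3R_k$ of $v$.

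Theorem 3 will follow from the next Lemma.

**Lemma 4** For every $k$, every level-$k$ labeling and every site $v$,
$$\operatorname{prob}(v\text{ is bad})\le Q_k^{-30},\qquad\|\bar D_v\|_2\le Q_k^{-4},\qquad\|\bar D_v\|_4\le Q_k^{-7/2}.$$

We first record two facts that hold at all sites. Let $\Omega_v$ be $4^kL_k$ times the largest of 1 and the oscillations of the level-0 costs inside $v$.

**Lemma 5** (i) Every ground state in $B(v)$ has $|\Phi_v-c_v|\le20\Omega_v$. Hence $D_v\le21\Omega_v/\Delta_k$.

(ii) Let $x^1,x^2$ be valid on a box $B$. The joint law of the numbers $g_v(x)$, for $B(v)\subseteq B$ and $x$ valid on $B$, is invariant under $x\mapsto x+x^1+x^2$.

**Proof** (i) The states strictly inside $v$ can be changed without changing any level-$k$ bit. So $H_v(y)$ is within $4\Omega_v$ of the unconstrained minimum of $H_v$. The transfers add at most $8\Omega_v$ in absolute value.

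(ii) Condition on the indices, and expand $x^1,x^2$ to valid level-0 assignments on $B$. Add their sum to the masks. This preserves the law of the masks, and it does not change the labels handed to the medium in $B$. At each level, the bits of any configuration are translated by the sum of two valid assignments, because a valid assignment is constant on the wires of a side. So violations, ground states, $\Phi$, $c_v$ and goodness are unchanged, while the level-$k$ bits are translated by $x^1+x^2$. □

Lemma 4 holds for $k=0$ by reliability. Assume it for $k$, and fix a site $V$ of level $k+1$. Until its proof is complete, $Q,R,\Delta,\Omega,\kappa$ denote the parameters of level $k$, and $Q',R',\Delta'$ those of level $k+1$. Sites of level $k+1$ are called blocks.

Let $X$ be the set of sites in blocks at distance less than $R'$ from $V$. By (1), $|X|\le Q^3$. Let $\mathcal E$ be the event that

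- $\Omega_v\le\Omega$ for all $v\in X$;
- any two bad sites of $X$ are within distance $6R$;
- $\sum_{v\in X}\bar D_v\le1/20$.

The first condition fails with probability at most $Q^3L_k^2e^{-\log^2Q}$, and the second with probability at most $Q^6Q^{-60}$. For the third, split $X$ into $(6R+1)^2$ classes of independent sites. The sum $Y$ over one class has terms in $[0,Q^{-1/2}]$ and mean at most $1/Q$. Hence $\mathbb Ee^{\sqrt QY}\le2$, and the third condition fails with probability $\exp(-Q^{1/2-o(1)})$. Altogether
$$\operatorname{prob}(\text{not }\mathcal E)\le Q^{-53}.\tag{3}$$

An allowed message $a$ of $V$ gives a valid assignment $x^a$ of $V$, which we extend along the wires through the adjoining frames. For $b$ in the label of $V$, let
$$\Psi(b)=\min\Big\{\sum_{v\in V}g_v(x^a):\ a\text{ is allowed and has value }b\Big\}\le0 .$$

**Lemma 6** On $\mathcal E$ the block $V$ is good. If in addition $X$ has no bad site, then $D_V\le\operatorname{osc}\Psi/(c_1Q)$.

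**Proof** *A comparison.* Let $y$ be a valid level-$(k+1)$ ground state in $B(V)$. Let $z$ be its level-$(k+1)$ bits and $x$ its level-$k$ bits. Choose a valid level-$k$ assignment $x^\circ$ on $B(V)$ with majorities $z$, and a level-$k$ ground state $y^\circ$ with bits $x^\circ$. These choices can be made to depend on $y$ only through $z$.

Let $\Lambda\subseteq X$ be a union of blocks, and $W(\Lambda)$ the number of its sites violated by $x$. A site of $\Lambda$ is on the *border* if it has a neighbor outside $\Lambda$. It is *clean* if it is good and $x=x^\circ$ on its box. Let $u(\Lambda)$ count the border sites that are not clean.

At a clean site and its neighbors, $y=y^\circ$ by rigidity. Replace $y$ by $y^\circ$ in $\Lambda$, keeping $y$ on the edges that leave $\Lambda$. This preserves $z$, so $H_\Lambda(y)\le H_\Lambda(y^\circ)+4\Omega\,u(\Lambda)$. Adding the transfers gives
$$\sum_{v\in\Lambda}\Phi_v(y)\le\sum_{v\in\Lambda}\Phi_v(y^\circ)+20\Omega\,u(\Lambda).\tag{4}$$
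Since $\Phi_v(y^\circ)\le c_v$, inequality (2) now yields
$$W(\Lambda)\le\sum_{v\in\Lambda}D_v+20\kappa\,u(\Lambda).\tag{5}$$

The box of a border site lies within the frames. In a frame, $x$ can differ from $x^\circ$ only at a violated site, on a wire containing one, or on a wire that disagrees with its majority. Each such site or wire affects $O(R)$ border sites. By Lemma 3,
$$u(\Lambda)\le CR\,W^{\partial}+\#\{\text{bad border sites}\},\tag{6}$$
where $W^\partial$ counts the violations in the blocks on either side of the border.

*Rigidity.* Let ring $i$ consist of the blocks at distance $i$ from $V$, and let $q=R'/10$. The bad sites meet at most two consecutive rings. So for $i_0=2q$ or $i_0=7q$, the rings within $q+1$ of ring $i_0$ have no bad site. This choice does not depend on $y$.

Let $W_t$ count the violations in the rings within $t$ of ring $i_0$. By (5) and (6),
$$W_t\le\tfrac1{20}+C\kappa R\,(W_{t+1}-W_{t-1})\qquad(1\le t\le q).$$
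If $W_1\ge1$, this gives $W_{t+1}\ge(1+1/(2C\kappa R))W_{t-1}$ for $t\ge2$. For large $C_2$ we would get $W_q>Q^3$, which is impossible. So $W_1=0$.

Hence the box $\Lambda_0$ formed by rings $0,\dots,i_0$ has a clean border. All ground states with bits $z$ therefore agree with $y^\circ$, and with each other, on the edges leaving $\Lambda_0$. Being first minimizers, they agree throughout $\Lambda_0$. Thus $V$ is rigid. Also, by (5),
$$W(\Lambda_0)\le\sum_{v\in X}D_v.\tag{7}$$

*The defect.* Put $c=\sum_{v\in V}c_v$. There are $O(R^2)$ bad sites, so $\sum_XD_v=O(\kappa R^2)$ by Lemma 5(i). Apply (4) and (6) to $\Lambda=V$, using (7). This gives $c_V\le c+O(\kappa^2R^3)\Delta$.

On the other hand, (2) shows that every ground state in $B(V)$, valid or not, has
$$\Phi_V\ge c+\Delta\big(W(V)-O(\kappa R^2)\big).$$
By Lemma 3, $\Delta W(V)\ge2\Delta'$ when $V$ is violated. So $D_V\le Q^{-1+o(1)}$, and $V$ is good.

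Now suppose that no site of $X$ is bad. For valid $y$, (7) gives $W(\Lambda_0)=0$. Choose $x^\circ$ so that its message in $V$ attains the minimum defining $\Psi$ at the value prescribed by $z$. Then $u(V)=0$, and (4) gives $c_V\le c+\Delta\max\Psi$.

We claim that every ground state in $B(V)$ satisfies
$$(\Phi_V-c)/\Delta\ge\min\Psi+W(V)/2 .$$
If $\iota$ vanishes on $V$ and its neighbors, this follows from the definition of $\Psi$. If $\iota_V=0$ but some neighbor has $\iota_U=1$, the left side is at least $-\frac1{20}+\frac1{20}=0$. If $\iota_V=1$, it is at least $W(V)-\frac9{20}\ge W(V)/2$. This proves the claim, and with it the bound on $D_V$. □

The next Lemma is where the noise decreases. A sum of $Q^2$ independent terms of size $Q^{-4}$ may fluctuate by $Q^{-3}$, and we need to do better.

**Lemma 7** $\|\operatorname{osc}\Psi\|_4\le Q^{-3+o(1)}$ and $\|\operatorname{osc}\Psi\|_2\le Q^{-3-1/60+o(1)}$.

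**Proof** *The fourth moment.* Condition on the indices of the blocks. By Lemma 5(ii), $\mathbb E\Psi(b)$ does not depend on $b$. It is thus enough to bound $\Psi(b)-\mathbb E\Psi(b)$.

Let $S_u$ be the sum of $\bar D_v$ over the sites $v\in V$ within $3R$ of $u$. Resampling packet $u$ changes $\Psi(b)$ by at most the sum of the old and new values of $S_u$. Reveal the packets one at a time. The martingale increment at $u$ is then bounded by $Z_u$, the sum of the conditional expectations of $S_u$ just before and just after $u$ is revealed.

Only $O(Q^2)$ of the $Z_u$ are nonzero, and $Z_u$ depends only on the packets within $6R$ of $u$. Also $\|Z_u\|_2\le Q^{-4+o(1)}$ and $\|Z_u\|_4\le Q^{-7/2+o(1)}$. Burkholder's inequality [Bu] bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Hence
$$\mathbb E|\Psi(b)-\mathbb E\Psi(b)|^4\le C\Big(\sum_u\mathbb EZ_u^2\Big)^2+CR^2\sum_u\mathbb EZ_u^4\le Q^{-12+o(1)}.$$

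*The first moment.* Nemirovski's inequality [DGVW] says that independent centered random vectors $Y_i\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum Y_i\Big\|_\infty^2\le C\log(2d)\sum\mathbb E\|Y_i\|_\infty^2 .$$
We apply it to the vectors $(g_v(x^a))_a$, centered and split into $O(R^2)$ independent classes. They have at most $2^r$ coordinates, and their means are constant vectors by Lemma 5(ii). So for a set $I$ of sites,
$$\mathbb E\operatorname*{osc}_a\sum_{v\in I}g_v(x^a)\le\sqrt{r|I|}\;Q^{-4+o(1)}.\tag{8}$$

Let $\xi(a)$ be the sum over the sites whose boxes lie inside the hub. The other sites of $V$ number $O(Qr^2)$. By (8) they contribute at most $Q^{-3.35+o(1)}$ to $\mathbb E\operatorname{osc}\Psi$.

The hub can hold the encoding of any message, allowed or not. So $\xi$ is defined on all of $A^J$, and (8) applies to it there. It is independent of the index of $V$, and by Lemma 5(ii) its law is invariant under translations of $A^J$. For $b\in A$ put
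$$\theta_j(b)=\min\{\xi(a):a_1=\dots=a_{j-1}=0,\ a_j=b\},\qquad\theta_j=\min_b\theta_j(b),$$
and let $\theta_{J+1}=\xi(0)$. Then $\theta_j(0)=\theta_{j+1}$. By invariance, $\mathbb E\theta_j(b)=\mathbb E\theta_{j+1}$ for every $b$. Therefore
$$\mathbb E\operatorname*{osc}_b\theta_j(b)\le\sum_{b\in A}\mathbb E(\theta_j(b)-\theta_j)\le16\,\mathbb E(\theta_{j+1}-\theta_j).$$
The right side telescopes. Its average over the index $j$ is at most
$$\frac{16}J\,\mathbb E\operatorname{osc}\xi\le r^{-1/2}Q^{-3+o(1)}.$$
Thus $\|\operatorname{osc}\Psi\|_1\le Q^{-3-1/20+o(1)}$. The second claim follows from $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. □

**Proof of Lemma 4** By (3) and Lemma 6, $V$ is bad with probability at most $Q^{-53}\le Q'^{-30}$. Outside an event of probability $Q^{-26}$, the event $\mathcal E$ holds and $X$ has no bad site. Since $\bar D_V\le1$ always, Lemmas 6 and 7 give
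$$\|\bar D_V\|_2\le Q^{-4-1/60+o(1)}+Q^{-13},\qquad\|\bar D_V\|_4\le Q^{-4+o(1)}+Q^{-6}.$$
As $4/300<1/60$, these are at most $Q'^{-4}$ and $Q'^{-7/2}$ when $Q_0$ is large. □

**Proof of Theorem 3** We work at the top level $k$. Suppose that $H(y)\le\min H+s^2$, and that the level-$k$ bits of $y$ violate $W$ sites. Applying (2) to the ground state with these bits gives
$$H(y)\ge\sum c_v+\Delta_k\Big(W-\sum D_v\Big).$$
Next fix bits with OPT violations in each copy, and consider their ground state. Let $I$ be the set of sites whose boxes contain a violation, so that $|I|\le(2R_k+1)^2s^2\,\mathrm{OPT}$. By Lemma 5(i), $\min H\le\sum c_v+20\sum_I\Omega_v$. Hence
$$W\le s^2+\sum_vD_v+\frac{20}{\Delta_k}\sum_{v\in I}\Omega_v .$$

The right side does not depend on $y$. The tail bound on oscillations gives $\|\Omega_v\|_2\le\Omega_k$. So $\mathbb ED_v\le Q_k^{-4}+21\kappa_kQ_k^{-15}$, by Lemmas 4 and 5(i). There are $s^2Q_k^2$ sites, and thus the right side has expectation $O(\kappa_kR_k^2s^2(\mathrm{OPT}+1))$.

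By Markov's inequality, with probability $1-1/\log N$ every such $y$ has a copy with $O(\kappa_kR_k^2\log N)(\mathrm{OPT}+1)$ violations. Since $\kappa_kR_k^2=\exp(O(k^2))$, this copy decodes to an acceptable assignment. □

## 5. Islands

We now show that facility location on Poisson points provides a reliable medium. We begin with a standard planar gadget, of the kind used for Ising models in [Ba].

**Lemma 8** For each label there is a polynomial in 0–1 variables, with integer coefficients and minimum 0,
$$\Pi(x)=\text{const}+\sum_iw_ix_i+\sum_{ij\in G}b_{ij}(1-x_i)(1-x_j),\qquad b_{ij}>0,$$
where $G$ is a planar graph of maximum degree 3 with four *terminals* in order on its outer face. The zeros of $\Pi$, restricted to the terminals, form exactly the label, with the left and bottom coordinates complemented. The graph obtained by subdividing each edge of $G$ once can be drawn as an induced subgraph of $\mathbb Z^2$, with the vertices of $G$ at points of even coordinate sum.

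**Proof** Express the label by a network of copies, constants and three-term parity checks. Remove each crossing by three parity checks [Mc]. Represent a parity check by $(x+y+z-2t)^2$, with the new variable $t$ inside the triangle $xyz$. Represent a copy by $\mathbf 1[x\ne y]$, and a constant by a linear term. Split vertices of high degree using heavily weighted copies, and attach the terminals as copies.

After doubling, every quadratic term is, up to linear terms, a positive integer multiple of $\mathbf 1[x=y]$ or of $\mathbf 1[x\ne y]$. It can be replaced by a path whose edges carry that multiple of $\mathbf 1[x=y]$. The path may have any odd length in the first case and any even length in the second. Note that
$$\mathbf 1[x=y]=2(1-x)(1-y)+x+y-1.\tag{9}$$
Finally, take an orthogonal grid drawing and magnify it. A detour lengthens a lattice path by two steps, that is, by one edge of $G$. So every path can be given the required parity. □

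Each site becomes a square *tile* of constant even side $S$, whose sides run midway between lattice lines. It contains the drawing for its label. Where two tiles meet, the terminal $a$ of the left or lower tile, a point called the *port*, and the terminal $a'$ of the other tile are three consecutive collinear lattice points. The port lies in the tile of $a'$. It represents one more graph edge, carrying the term $\mathbf 1[x_a=x_{a'}]$, and we include the coefficients from (9) among the $w$'s and $b$'s. The rest of each drawing stays away from the sides.

Fix $\epsilon>0$ so that all $\epsilon|w_i|$ and $\epsilon b_{ij}$ are at most $1/10$. An *island* is a rectangle within distance $\gamma/2$ of a lattice point, carrying a constant intensity. There are three kinds:

- a *vertex island* at each vertex $i$, with mean $\mu(1-\epsilon w_i)$ points;
- an *edge island* at each subdivision point and each port, with mean $\mu(1-\epsilon b_{ij})$;
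- an *anchor*, with mean $2\mu$, at a free lattice point next to each vertex, in the same tile.

Islands are *adjacent* if their lattice points are. Anchors are never adjacent to edge islands, and the only adjacency between tiles is that of $a$ and its port. To break ties, we move the port $3\gamma$ toward $a$, and the anchor of $a$ by $6\gamma$ toward $a$.

We also add a *background* of intensity $\nu$ everywhere. The seed of a tile generates its background points and, together with the label, its island points. A tile is *regular* if it has no background point and each island count is within a factor $1\pm\gamma$ of its mean. To keep the state sets finite, we round positions to a grid so fine that the effect on all costs is negligible.

Fix $\lambda$ with $|\lambda-\mu|\le\gamma\mu$. The constants below do not depend on $\gamma,\mu,\nu$.

**The medium.** A *link* $(p,q)$ is an ordered pair of positions in different tiles, read as "$p$ may be served by $q$". Its *route* is a fixed simple path of side-adjacent tiles from $p$ to $q$, each meeting the segment $pq$. A state of an edge is a bit together with a list of links whose routes cross that edge. States with fewer links come first in the order.

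Given its four states, tile $v$ *complies* by choosing a set of its points to open, subject to these conditions:

- every listed link ending in $v$ ends at an open point;
- every link routed through $v$ is listed on both of the sides it crosses, or on neither;
- if $v$ is regular, no listed link ends farther than $2S$ from $v$.

It pays $\lambda$ for each open point. Each of its points $p$ pays the distance to the nearest point that is either open in $v$ or the end of a listed link from $p$.

The tile also pays $10\lambda$ for each right or top terminal whose status differs from the bit of that side. The *status* of an island is 1 if it contains an open point. On the left and bottom boundary of the array, the same penalty ties the complemented status of the terminal to the bit. Lastly, for each port we subtract $\epsilon\lambda$ times the bit from the cost of the tile of $a$, and add it to that of $a'$.

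Alternatively, the tile may *default*, at cost $F^v+\Gamma\lambda(1+z_v)$. Here $F^v$ is the minimum of $F_\lambda$ for the points of $v$ alone, $z_v$ counts the background points within 12 tiles of $v$, and $\Gamma$ is a large constant. We let $\epsilon\lambda E_v$ be the least available cost.

The *net* of a tile consists of its background points and one point from each nonempty island. Opening the net serves every point of the tile at least as well as anything outside it could. It follows that $\epsilon\lambda E_v\ge F^v-O(\lambda(1+z_v))$. Hence $\operatorname{osc}E_v=O(1+z_v)$, and the first condition of reliability holds with a constant $\kappa$ when $\nu$ is small.

**Lemma 9** Every configuration has $\epsilon\lambda H(y)\ge\min F_\lambda$. Conversely, every $M\subseteq P$ gives a configuration with $\epsilon\lambda H(y)\le F_\lambda(M)$, whose bits are read from the statuses of the terminals.

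**Proof** Given $y$, open the points chosen by the complying tiles. For each defaulting tile $v$, open its own optimal solution and the nets of the tiles within distance 11. Also divide the plane into twelve $30^\circ$ cones at the center of $v$, and in each open the nearest point $p'$ outside those tiles. (Such cones are a device of Yao [Ya].)

With the center as origin, any other point $p$ of the cone outside those tiles satisfies
$$|p-p'|\le|p|-0.4|p'|\le|p|-S.$$
So every point outside $v$ is now served within its distance from $v$. A link used by a complying tile either ends at an open point or has a defaulting tile on its route. Therefore no point of a complying tile pays more than it was charged. The added points, and the uncancelled terms $\pm\epsilon\lambda$, cost $O(\lambda(1+z_v))$ per default, which a large $\Gamma$ covers.

Conversely, given $M$, first open a point in each anchor of a regular tile that has none. This lowers $F_\lambda$. List the link from each point to its nearest open point, when the two lie in different tiles. If the segment meets a regular tile, the link ends within $\sqrt2S$ of that tile, since otherwise an anchor there would be closer. So all tiles can comply without penalties. □

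**Lemma 10** Let $R=40$, with $\Gamma$ large and $\gamma$ small. If all tiles of $B(v)$ are regular, then $v$ is rigid and $D_v=O(\gamma)$.

**Proof** Let $y$ be a ground state in $B(v)$.

*No tile $u$ within distance 20 of $v$ defaults.* Suppose one does. Consider each link listed on the side between $u$ and an adjacent tile $u'$. If it ends farther than $2S$ from $u'$, then $u'$ defaults anyway, and we delete the link from that side. Otherwise we delete it from all interior edges of $B(v)$. A tile that still has it on a boundary edge of $B(v)$ is too far from its end, and was already defaulting.

Only a bounded number of complying tiles lose a link. Each of them opens its net, at cost $O(\lambda)$. Now $u$ can comply at cost $F^u+O(\lambda)$. For large $\Gamma$ the total has fallen, a contradiction.

*The structure near $v$.* Since there are no defaults, every link listed within distance 13 of $v$ is listed along its whole route and ends at an open point. None of them is unused, by the order on states. So near $v$ the configuration describes a true solution. It cannot be improved by changing the open points within distance 5 of $v$ and reassigning the affected points, as long as the anchors stay open.

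Every anchor is open, since otherwise its points pay almost $2\lambda$ or more. An edge island is open or adjacent to an open island, since otherwise it pays at least $(0.9\sqrt2-O(\gamma))\lambda$. Thus every point is served from its own island or an adjacent one. No island has two open points, since the second saves only $O(\gamma\lambda)$. Every penalized terminal agrees with its bit, because changing its status, and opening its adjacent edge islands if necessary, costs less than $10\lambda$.

Consider a port. If its bit is 0, the points of $a$ use their anchor, and the port is served within its own tile. If its bit is 1, the port is not open, since closing it would save $(2\epsilon-O(\gamma))\lambda$. All its points are then served from $a$, which is closer than $a'$.

*Rigidity.* Given the bits, the problem near $v$ therefore splits into one problem per tile, with each port of bit 1 handed to the tile of $a$. Any optimal solution of one of these problems can be substituted for another. So the lists on the right and top sides of a tile are the first ones that arise from an optimal solution of its problem. They are determined by the bits, and $v$ is rigid.

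*The defect.* Up to $O(\gamma\lambda)$, a vertex island costs $\lambda$ if open and $\lambda(1-\epsilon w_i)$ otherwise. An edge island costs $\lambda(1-\epsilon b_{ij})$ if one of its ends is open, and $\lambda$ otherwise. Taking account of the terms $\pm\epsilon\lambda$ and of (9), we get
$$E_v(y)=\text{const}+\min_x\Big(\Pi(x)+\sum_{\text{ports in }v}\mathbf 1[x_{a'}=\text{bit}]\Big)+O(\gamma).$$
The minimum is over those $x$ whose penalized terminals agree with their bits. It is 0 if the four bits lie in the label, and at least 1 otherwise. Hence $D_v=O(\gamma)$. □

**Proof of Theorem 2** The constants $\kappa$ and $R$ are now fixed, and Theorem 3 supplies $\rho$. Choose $\gamma$ so that Lemma 10 gives $D_v\le\rho$. Then choose $\mu$ large and $\nu$ small, so that all tiles of $B(v)$ are regular with probability at least $1-\rho$ and the total intensity is at most $1/\nu$. The medium is then reliable for every $\lambda$ in the stated range.

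Let $w$ be the total intensity for the labeling of Theorem 3, and multiply its $L$ by $S$. By Lemma 9, a solution within $\epsilon\mu s^2/2$ of optimal gives a configuration with $H(y)\le\min H+s^2$. Its bits decode to an acceptable assignment. □

## 6. Discussion

Under the randomized ETH, the best relative error attainable in polynomial time for all bounded densities lies between $(\log n)^{-C_0}$ and $(\log n)^{-1+o(1)}$. In this generality, errors of the logarithmic kind found in [Pa] cannot be avoided. Our $C_0$ is very large, and its true value is open.

The density in Theorem 1 comes from a diagonal argument, and each algorithm is shown to fail only along a sequence of sample sizes. Lemma 2 is the explicit counterpart. There the density depends on $n$, is constructed in polynomial time, and may even be handed to the algorithm.

Two questions seem to need new ideas:

(a) Is the problem hard for the uniform density, or for a fixed continuous one? Our construction needs a constant contrast at the scale of the distance between points.

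(b) Does Theorem 1 hold for the planar traveling salesman problem? Theorem 3 does not depend on the geometry of medians, but the connectivity of a tour is not a local constraint.
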